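# A short proof of the Hadamard lower bound for shallow perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Kůrková's theorem states that a function induced by an $n\times n$ Hadamard matrix has variation at least $\sqrt n/\lceil\log_2 n\rceil$ with respect to signum perceptrons. A short self-contained proof is given, in which no matrix is partitioned. It rests on a finite geometric series, one application of the Cauchy–Schwarz inequality, and the inequality $\alpha+\beta\le 1+\alpha\beta$ for $\alpha,\beta\ge1$. The resulting bound, $\sqrt n/(1+\frac12\lceil\log_2 n\rceil)$, implies the original one for every $n>2$ and is asymptotically twice as large. For $n=2$, the original statement is shown to be false.

**Keywords** Shallow networks · Signum perceptrons · Variational norms · Hadamard matrices · Roots of unity

## 1 Introduction

A network with one hidden layer of perceptrons can represent every function on a finite domain, but it may need many units or large output weights. Both costs are reflected in the *variation* of the function, which is the least possible sum of absolute values of the output weights.

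Explicit functions that are costly in this sense have long been studied in circuit complexity. Hajnal et al. [6] proved an exponential lower bound for the inner product modulo 2 in depth-two threshold circuits with small weights. Nisan [10] allowed arbitrary weights in the hidden layer. Kůrková [7, Theorem 5] considered the function $f_M$ induced by any $n\times n$ Hadamard matrix $M$ on any square domain $X\subset\mathbb R^d$, and gave for its variation the explicit bound

$$\|f_M\|_{P_d(X)}\ \ge\ \frac{\sqrt n}{\lceil\log_2 n\rceil}. \tag{1}$$

Related examples built from pseudo-noise sequences appear in [8]. The main work in the proof of (1) is a recursive partition of the matrix of a perceptron into constant submatrices, to each of which Lindsey's lemma is applied.

In this paper, the partition is replaced by a single formula for the signum function. The formula expresses a perceptron as a combination of rank-one matrices, and orthogonality bounds the correlation of $M$ with each of them. Expansions of this kind are classical. The one used here underlies Mathias's computation of the Schur multiplier norm of the triangular sign matrix [11], and a continuous analogue was used by Srinivasan and Yehudayoff [12], following Bennett [4]. Our contribution is to combine it with a short algebraic estimate of its coefficients into a complete proof of (1), with a better constant. The only orders excluded are $n=1$, where (1) is undefined, and $n=2$, where it is false.

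Section 2 fixes notation. Section 3 describes the expansion, and Section 4 states the lower bound. Section 5 compares the argument with earlier ones, and Section 6 is a short discussion. The ideas are explained in the main text, and the two proofs are written out in full in the Appendix.

## 2 Preliminaries

Let $\operatorname{sgn}(t)=-1$ for $t<0$ and $\operatorname{sgn}(t)=1$ for $t\ge0$. For a finite set $X\subset\mathbb R^d$, the dictionary of *signum perceptrons* on $X$ is

$$P_d(X):=\{u\mapsto\operatorname{sgn}(v\cdot u+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$

For real functions on $X$, we write $\langle f,g\rangle:=\sum_{u\in X}f(u)g(u)$. The *variation* of $f$ with respect to signum perceptrons [3, 7] is

$$\|f\|_{P_d(X)}:=\min\Big\{\sum_r|w_r|\ \Big|\ f=\sum_r w_rg_r,\ w_r\in\mathbb R,\ g_r\in P_d(X)\Big\}.$$

This agrees with the definition by means of the closed convex hull of $\pm P_d(X)$, because the convex hull of a finite set is closed.

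A *square domain* is a set $X=\{x_1,\dots,x_n\}\times\{y_1,\dots,y_n\}\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1+d_2=d$. An $n\times n$ matrix $M$ induces on it the function $f_M(x_i,y_j):=M_{i,j}$. The matrix is a *Hadamard matrix* if its entries are $\pm1$ and $M^TM=nI$.

## 3 An expansion of the signum function

On the integers $-N,\dots,N-1$, a shift by $N$ reverses the value of $\operatorname{sgn}$. The powers of a complex number $z$ with $z^N=-1$ behave in the same way, which suggests expanding $\operatorname{sgn}$ in these powers. Put

$$Z_N:=\{z\in\mathbb C\mid z^N=-1\},\qquad c(z):=\frac{2}{1-z},\qquad L_N:=\frac1N\sum_{z\in Z_N}|c(z)|.$$

**Lemma 1** (i) *For every positive integer $N$ and every integer $m$ with $-N\le m<N$,*

$$\operatorname{sgn}(m)=\frac1N\sum_{z\in Z_N}c(z)\,z^{-m}.$$

(ii) *For every integer $k\ge0$, we have $L_{2^k}\le 1+k/2$.*

Part (i) comes from a geometric series. Part (ii) comes from the identity $c(z)c(-z)=2c(z^2)$, which implies that doubling $N$ increases $L_N$ by at most $1/2$.

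## 4 Lower bounds on variation with respect to perceptrons

After the columns are sorted, the $i$-th row of a perceptron has the form $\operatorname{sgn}(j-t_i)$ for some integer $t_i$. Lemma 1 separates the row index from the column index, since $z^{-(j-t_i)}=z^{t_i}z^{-j}$. Each of these rank-one matrices has correlation at most $n^{3/2}$ with a Hadamard matrix, whereas $\langle f_M,f_M\rangle=n^2$. This gives the main theorem.

**Theorem 1** *Let $X\subset\mathbb R^d$ be an $n\times n$ square domain and $M$ an $n\times n$ Hadamard matrix. Then*

$$\|f_M\|_{P_d(X)}\ \ge\ \frac{\sqrt n}{1+\frac12\lceil\log_2 n\rceil}.$$

*In particular, (1) holds for every $n>2$.*

The restriction $n>2$ in the last sentence is necessary. On $X=\{0,1\}\times\{0,1\}$, the Hadamard matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ induces the single perceptron $\operatorname{sgn}(\frac32-x-y)$. Its variation is $1$, while (1) would require at least $\sqrt2$.

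A Heaviside perceptron is the average of a signum perceptron and the constant $1$, which is itself a signum perceptron. Theorem 1 therefore applies to both types of units.

**Corollary 1** *Under the assumptions of Theorem 1, let $f_M$ be computed by a shallow network with $s$ signum or Heaviside perceptrons and output weights of absolute value at most $W$. Then*

$$sW\ \ge\ \frac{2\sqrt n}{\lceil\log_2 n\rceil+2}.$$

*For $X=\{0,1\}^k\times\{0,1\}^k$, this reads $sW\ge 2^{k/2+1}/(k+2)$.*

## 5 Comparison with earlier arguments

Our proof shares its first and last steps with [7]. The first is sorting, which we need for the columns only. The last is the standard passage from small correlations to large output weights [6, 9]. The difficulty lies in between, in bounding $\langle f_M,g\rangle$ for a perceptron $g$. We compare three ways of doing so, writing $k=\lceil\log_2 n\rceil$.

*Recursive partition.* The proof in [7] builds two interlocking families of submatrices, both depending on $g$. It needs a bound on the depth of the recursion, counts of rows and columns at each level, Lindsey's lemma for each submatrix, and a further Cauchy–Schwarz inequality to add the results. We use one estimate of Lindsey's type, for the whole matrix, and none of the other steps.

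The depth of that recursion is also delicate. For $n=2^k$, the $k$ rounds allowed in [7] produce at most $2n-2$ constant submatrices. The matrix $\operatorname{sgn}(j-i)$ needs at least $2n-1$, because no two of its diagonal and subdiagonal entries lie in a common constant submatrix. So the partition argument requires a supplement to reach the constant in (1).

*Binary expansion.* One can instead group the pairs $(t,j)$ by the first binary digit in which they differ. Such bisection is familiar from the Rademacher–Menshov inequality (see [5]) and from decompositions into blocky matrices (see [1]). It still uses a partition and an estimate for each level. Counting the pairs with $t=j$, there are $k+1$ levels, so an extra step is needed to obtain the denominator $k$.

*Schur multipliers.* This is the closest earlier work. Expanding a cut-off into exponentials goes back at least to the Pólya–Vinogradov inequality. The argument in [12] takes its expansion from [4], where it is obtained by functional analysis. The roots of $z^N=-1$ diagonalize the triangular sign matrix (see [2, Section 7.4.1]), and Mathias [11] showed that its Schur multiplier norm is

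$$L_N=\frac1N\sum_{l=1}^N\csc\frac{(2l-1)\pi}{2N}.$$

One could derive (1) by quoting this theorem and estimating the cosecant sum accurately enough for all $n>2$. Lemma 1(i) isolates the one identity needed from that theory, so matrix norms and singular values do not enter. Lemma 1(ii) replaces the estimate of the sum by an algebraic inequality, with no integrals, numerical constants, or checking of small orders. We have not seen this doubling argument elsewhere, although a recurrence with the same growth rate $\frac12\log_2 n$ is known for the Rademacher–Menshov inequality [5].

## 6 Discussion

The proof separates the two factors in the lower bound. The factor $\sqrt n$ comes from the orthogonality of $M$, which is used once. The logarithm comes from the signum function of a single integer variable.

The argument works for any $N\ge n$, and powers of two serve only to make $L_N$ easy to estimate. Taking $N=n$ gives $\|f_M\|_{P_d(X)}\ge\sqrt n/L_n$. Since $L_2=\sqrt2$, this form holds with equality for the $2\times2$ example that violates (1).

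## Appendix

**Proof of Lemma 1** (i) For $z\in Z_N$, we have $c(z)=(1-z^N)/(1-z)$, and hence

$$c(z)\,z^{-m}=z^{-m}+z^{1-m}+\dots+z^{N-1-m}.$$

The mean of $z^p$ over $Z_N$ is zero unless $N$ divides $p$, because $Z_N$ is invariant under rotation by $2\pi/N$. Exactly one of the $N$ exponents above is divisible by $N$. It is $0$ if $m\ge0$, and it is $N$ if $m<0$. The mean of the sum is accordingly $z^0=1$ or $z^N=-1$.

(ii) The set $Z_{2N}$ consists of the $N$ pairs $\pm z$ of square roots of the points of $Z_N$. For each pair, the numbers $\alpha=|c(z)|$ and $\beta=|c(-z)|$ are at least $1$, since $|1\mp z|\le2$. Thus $(\alpha-1)(\beta-1)\ge0$, that is,

$$|c(z)|+|c(-z)|\ \le\ 1+|c(z)c(-z)|\ =\ 1+2|c(z^2)|.$$

Summing over the pairs and dividing by $2N$ gives $L_{2N}\le\frac12+L_N$. Since $L_1=c(-1)=1$, the claim follows. □

**Proof of Theorem 1** Let $k=\lceil\log_2 n\rceil$ and $N=2^k\ge n$. Fix a perceptron $g(x,y)=\operatorname{sgn}(v\cdot x+v'\cdot y+b)$. Renumber the points $y_j$ so that $v'\cdot y_1\le\dots\le v'\cdot y_n$. This permutes the columns of $M$, which remains a Hadamard matrix. Now $g(x_i,y_j)$ is nondecreasing in $j$, so it equals $\operatorname{sgn}(j-t_i)$ for some $t_i\in\{1,\dots,n+1\}$. As $-N\le j-t_i<N$, Lemma 1(i) gives

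$$\langle f_M,g\rangle=\frac1N\sum_{z\in Z_N}c(z)\sum_{i,j=1}^n z^{t_i}M_{i,j}\,z^{-j}.$$

The vectors $(z^{t_i})_i$ and $(z^{-j})_j$ have length $\sqrt n$, and $M$ multiplies lengths in $\mathbb C^n$ by $\sqrt n$. By the Cauchy–Schwarz inequality, the inner sum has modulus at most $n^{3/2}$. Hence $|\langle f_M,g\rangle|\le L_N\,n^{3/2}$ for every $g\in P_d(X)$.

If $f_M=\sum_r w_rg_r$ with $g_r\in P_d(X)$, then Lemma 1(ii) yields

$$n^2=\langle f_M,f_M\rangle=\sum_r w_r\langle f_M,g_r\rangle\ \le\ \Big(1+\frac k2\Big)\,n^{3/2}\sum_r|w_r|.$$

This is the stated bound. For $n>2$ we have $k\ge2$, so $1+k/2\le k$, and (1) follows. □
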